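# Threshold Functions of Prescribed Minimal Weight, by Counting Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear threshold function on $\{-1,1\}^n$ is the sign of an integer weighted sum of its inputs, with no bias term and with $sgn(0)=1$. Its minimal weight size is the least possible sum of the absolute values of the weights. Bohossian and Bruck showed that every even integer from $n$ up to about $2^{n/2}$ is the minimal weight size of such a function. Their argument determines all weight vectors of the function through a rank computation. We give a shorter proof that uses no linear algebra and only counts the distinct rows and columns in the table of the function. It treats even and odd $n$ together and gives somewhat more: every integer $s$, even or odd, with $n \le s \le 2^{\lfloor n/2\rfloor+1}-2$ is the minimal weight size of a linear threshold function that depends on all of its $n$ variables.

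## 1 Introduction

The linear threshold gate is the simplest model of an artificial neuron, and the size of its weights is a natural measure of its cost. An upper bound on that cost is proved by exhibiting one set of weights. A lower bound must rule out every cheaper set. This note concerns a family of gates for which the two bounds meet, for an elementary reason.

### 1.1 Linear Threshold Gate

We use the conventions of [Bohossian 95]. Put $sgn(t)=1$ for $t\ge 0$ and $sgn(t)=-1$ for $t<0$.

**Definition 1** (Linear Threshold Function)
A function $f:\{-1,1\}^n\to\{-1,1\}$ is a linear threshold function if some $\vec w\in Z^n$ satisfies $f(\vec x)=sgn(\vec w\cdot\vec x)$ for all $\vec x$. Any such $\vec w$ is a *weight vector* of $f$.

**Definition 2** (Minimal Weight Size)
The *size* of an integer vector is $|\vec w|=\sum_i|w_i|$. The minimal weight size $S[f]$ is the least size of a weight vector of $f$. A weight vector of that size is called *minimal*.

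### 1.2 Motivation

Some threshold functions need weights exponential in $n$, or even larger [Hastad 94], and this has led to a separate study of gates with polynomial weights [Siu 91], [Goldmann 92]. Bohossian and Bruck considered the sizes between these extremes. Their main theorem [Bohossian 95, Theorem 8] says that there is an $n$-variable linear threshold function with $S[f]=s$ whenever

$$s \text{ is even}\quad\text{and}\quad n\le s\le\begin{cases}2^{n/2} & \text{for } n \text{ even,}\\ 2^{(n-1)/2}+2^{(n-3)/2} & \text{for } n \text{ odd.}\end{cases}\tag{1}$$

Their proof, written out for even $n$, studies *roots*, the inputs with $f(\vec x)=f(-\vec x)$. From one root they build a generator matrix, show that it annihilates every weight vector of $f$, and then find $n-1$ independent rows in it. The journal version [Bohossian 03] offers two algebraic methods. As I recall it, the second one is for $\{0,1\}$ inputs and certifies minimality by adding up tight linear inequalities. I have not been able to check this description against the full text.

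The proof below needs neither a rank computation nor a system of inequalities. It also removes the condition that $s$ be even, and enlarges the range of $s$.

### 1.3 Approach

Divide the variables into two blocks and write $f$ as a table, with one block selecting the row and the other the column. A block of small total weight produces few partial sums, and hence few different rows or columns.

**Example 1** (A Function with $S[f]=5$)
Let $f=sgn(x_1+x_2+y_1+2y_2)$. After inputs with equal partial sums are merged, its table is as follows.

| | $y_1+2y_2=-3$ | $-1$ | $1$ | $3$ |
|---|:-:|:-:|:-:|:-:|
| $x_1+x_2=-2$ | $-$ | $-$ | $-$ | $+$ |
| $x_1+x_2=0$ | $-$ | $-$ | $+$ | $+$ |
| $x_1+x_2=2$ | $-$ | $+$ | $+$ | $+$ |

There are three different rows, so in any weight vector of $f$ the first block must produce at least three sums. This requires size at least 2. The four different columns likewise require size at least 3 in the second block. Hence $S[f]=5$.

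The general proof is this example with a longer staircase. Its ingredients are old. That a gate with small weights has few different rows is folklore in communication complexity, since one player can simply send a partial sum; see [Goldmann 92] and [Nisan 93] for this view of threshold gates. It is a standard way to see that comparing two binary numbers takes exponential weights. The criterion we use for subset sums without gaps is that of [Brown 61]. Using two blocks, each grown one unit at a time toward powers of two, is the idea of [Bohossian 95]. The contribution here is the observation that, for such blocks, the row count and the column count together give $S[f]$ *exactly*. I have not found this argument in the literature.

### 1.4 Organization

Section 2 proves two short lemmas, a lower bound and a construction. Section 3 combines them into the main result and checks that it covers (1). Section 4 concludes. No outside result is used in the proofs.

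## 2 Construction of Minimal Threshold Functions

### 2.1 Mathematical setting

Let $n=k+l$, and write an input as $(\vec x,\vec y)$ with $\vec x\in\{-1,1\}^k$ and $\vec y\in\{-1,1\}^l$.

**Definition 3** (Table of a Function)
The table of $f$ is the $2^k\times 2^l$ array with entry $f(\vec x,\vec y)$ in row $\vec x$ and column $\vec y$.

**Lemma 4** (Counting)
If the table of a linear threshold function $f$ has at least $p+1$ different rows and at least $q+1$ different columns, then $S[f]\ge p+q$.

**Proof.** Let $(\vec u,\vec v)$ be any weight vector of $f$. Row $\vec x$ is determined by the number $\vec u\cdot\vec x$. This number is one of the $|\vec u|+1$ integers $-|\vec u|,\,-|\vec u|+2,\,\dots,\,|\vec u|$. Hence $|\vec u|\ge p$. In the same way $|\vec v|\ge q$. $\square$

### 2.2 Construction of complete vectors

To make this bound tight we use blocks that attain every sum their size permits.

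**Definition 5** (Complete Vector)
A vector $\vec a$ of positive integers is complete if each of $0,1,\dots,|\vec a|$ is the sum of a subset of its entries.

The *level* of an input $\vec x$ is the sum of those entries $a_m$ for which $x_m=1$. An input of level $i$ has $\vec a\cdot\vec x=2i-|\vec a|$. Completeness says that all levels $0,1,\dots,|\vec a|$ occur.

**Lemma 6** (Existence of Complete Vectors)
If $1\le k\le p\le 2^k-1$, there is a complete vector with $k$ entries and size $p$.

**Proof.** Turn $(1,1,\dots,1)$ into $(1,2,4,\dots,2^{k-1})$ by raising the entries one unit at a time, finishing each entry before starting the next. The size passes through every integer from $k$ to $2^k-1$. Stop when it is $p$. The vector then has the form

$$(1,2,\dots,2^{j-1},\,r,\,1,\dots,1),\qquad 0\le j<k,\quad 1\le r\le 2^j,$$

so each entry is at most one more than the sum of those before it. If a list has subset sums $0,\dots,t$, then appending a positive integer $c\le t+1$ gives the subset sums $\{0,\dots,t\}\cup\{c,\dots,c+t\}=\{0,\dots,c+t\}$. By induction from the empty list, the vector is complete. $\square$

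## 3 The Main Result

**Theorem 7** (Main Result)
Let $n\ge2$ and $s$ be integers with

$$n\le s\le 2^{\lfloor n/2\rfloor+1}-2 .$$

Then there is a linear threshold function $f$ of $n$ variables, depending on all of them, with $S[f]=s$.

**Proof.**

CONSTRUCTION. Halve both $n$ and $s$:

$$k=\lfloor n/2\rfloor,\quad l=\lceil n/2\rceil,\qquad p=\lfloor s/2\rfloor,\quad q=\lceil s/2\rceil .$$

The lower bound on $s$ gives $k\le p$ and $l\le q$. The upper bound gives $p\le q\le 2^k-1\le 2^l-1$. By Lemma 6 there are complete vectors $\vec a$, with $k$ entries and size $p$, and $\vec b$, with $l$ entries and size $q$. Define

$$f(\vec x,\vec y)=sgn(\vec a\cdot\vec x+\vec b\cdot\vec y).$$

Then $S[f]\le p+q=s$.

MINIMALITY. If $\vec x$ has level $i$ and $\vec y$ has level $j$, the weighted sum is $2(i+j)-s$. Therefore

$$f(\vec x,\vec y)=1\iff i+j\ge q .$$

All levels $0\le i\le p$ and $0\le j\le q$ occur.

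- Rows of levels $i<i'$ differ in a column of level $q-i'$. Such a column exists because $1\le i'\le p\le q$.
- Columns of levels $j<j'$ differ in a row of level $q-j'$. Such a row exists because $1\le j'\le q\le p+1$.

So the table has $p+1$ different rows and $q+1$ different columns, and Lemma 4 gives $S[f]\ge p+q=s$.

Finally, suppose $f$ did not depend on some variable. For each setting of the others, the two weighted sums obtained from that variable would be both negative or both nonnegative, and their average would have the same sign. Its positive weight could then be replaced by 0, contradicting minimality. $\square$

**Corollary 8** (The Theorem of Bohossian and Bruck)
For every pair of positive integers $(s,n)$ satisfying (1), there is a linear threshold function of $n$ variables with $S[f]=s$.

**Proof.** For $n=1$ and $n=3$, no even $s$ satisfies (1). For $n=2k$ with $k\ge1$ we have $2^k\le 2^{k+1}-2$. For $n=2k+1$ with $k\ge 2$ we have $2^k+2^{k-1}\le 2^{k+1}-2$. So Theorem 7 applies to every such pair. $\square$

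**Example 2** (Even and Odd Sizes)
For $n=10$ and $s=26$ the construction gives $\vec a=\vec b=(1,2,4,5,1)$. Up to order, these are the weights in Example 4 of [Bohossian 95]. Their minimality now follows from a table with 14 different rows and 14 different columns. For $n=7$ and $s=13$, a pair outside (1), the construction gives the minimal vector $(1,2,3,\ 1,2,3,1)$.

**Example 3** (Polynomial Sizes)
Fix an integer $d\ge1$. For all sufficiently large $n$, even or odd, $s=n^d$ is in the range of Theorem 7. So some function of $n$ variables has weights of size $n^d$ but none of size at most $n^{d-1}$. This is the hierarchy of polynomial weights in [Bohossian 95].

**Remark** (Uniqueness)
The root method shows that, for its functions, all weight vectors are multiples of a single one, so the minimal vector is unique. This is not part of the theorem, but uniqueness holds here too. In fact $(\vec a,\vec b)$ is least in every coordinate, the property studied for voting games in [Freixas 14].

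To see this, let $(\vec u,\vec v)$ be a weight vector of $f$. If $\vec x$ has a lower level than $\vec x\,'$, the separating column in the proof shows that $\vec u\cdot\vec x<\vec u\cdot\vec x\,'$. By parity the gap is at least 2. Changing $x_m$ from $-1$ to $1$ raises the level by $a_m$. Choosing an input at each intermediate level and adding the $a_m$ gaps gives $2u_m\ge 2a_m$. The same argument for columns gives $v_m\ge b_m$.

## 4 Conclusions

Every integer $s$ with $n\le s\le 2^{\lfloor n/2\rfloor+1}-2$ is the minimal weight size of a linear threshold function that depends on $n$ variables. This contains the theorem of Bohossian and Bruck, including the case of odd $n$. The lower bound rests on one fact: integer weights of size $p$ produce at most $p+1$ different sums on $\pm1$ inputs. The method does not reach the sizes $2^{\Theta(n\log n)}$ of [Hastad 94], because a table has at most $2^n$ rows or columns.
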